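# On the Number of Rounds Needed to Find an Optimal Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Megiddo showed that optimal primal and dual solutions of a linear program with $n$ variables can be turned into an optimal basis in at most $n$ successive pivot steps. We prove that this task cannot be compressed into a bounded number of parallel stages. If each round may test the signs of polynomially many polynomials of polynomial degree in the data, then $\Omega(\log n)$ rounds are needed in the worst case, even with randomization. The proof rests on a linear program whose matrix is an affine function of one parameter. A single primal-dual pair is optimal on the whole parameter interval, yet $n^{\Omega(\log n)}$ optimal bases are needed to cover that interval. Both results concern exact optimality and use numbers of superpolynomial length. With numbers of polynomial length they hold with $\log n/\log\log n$ in place of $\log n$.

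Subject classification: Linear programming, parametric analysis, parallel complexity

## Introduction

We use the standard facts of linear programming as presented in [13]. Megiddo [7] gave a strongly polynomial algorithm which receives an optimal solution of the primal problem and one of the dual, and returns a basis that is optimal for both. This step, now called crossover, commonly follows an interior point method. It has been refined for practical use [2] and accelerated by fast matrix multiplication [1], but it is observed to parallelize about as poorly as the simplex method [12]. Strongly polynomial algorithms have recently been announced for the general problem (see [15]), so finer measures are now needed to say how easy crossover is. We ask whether its chain of pivots can be replaced by a bounded number of stages of linear algebra.

We measure the length of such a chain in *rounds*, in the spirit of Valiant's parallel comparison model [14]. In one round an algorithm learns the signs of a batch of polynomials in the input, and all other computation is free. One round suffices to determine polynomially many ranks, or to carry out the ratio tests of polynomially many tableaux. If the two given solutions are vertices, two rounds produce an optimal basis. We show that for general optimal solutions no constant number is enough.

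The question is tied to the use of bases in post-optimality analysis. Murty [10] showed that a parametric linear program can pass through exponentially many optimal bases; see [3] for a recent strengthening. Carstensen [4] obtained $n^{\Omega(\log n)}$ breakpoints for parametric shortest paths. Mulmuley [8] and Mulmuley and Shah [9] converted parametric examples into parallel lower bounds, and we borrow this idea. In those examples, however, the optimal solution itself moves in a complicated way, so they say nothing about an algorithm which is handed that solution. Closer to our setting, Greenberg [5] analyzed changes in the matrix starting from an interior solution, and Nemesch et al. [11, Lemma 10] showed that arbitrarily many bases may be needed while the optimal *value* is constant. We need superpolynomially many while an optimal *pair of solutions* is constant. We have found neither of the following results in the literature.

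**Theorem 0.1.** *Suppose an algorithm tests $n^{O(1)}$ polynomials of degree $n^{O(1)}$ per round and, given optimal primal and dual solutions, finds an optimal basis with probability at least $1/2$. Then, for infinitely many $n$, it uses $\Omega(\log n)$ rounds. If it has to succeed only on rational inputs with $O(n\log n)$ bits per entry, the bound is $\Omega(\log n/\log\log n)$.*

**Theorem 0.2.** *For infinitely many $n$ there is a linear program with $n$ variables, matrix $A_0+tA_1$, and fixed right-hand side and objective, with the following properties. One primal-dual pair is optimal for every $t\in[0,1]$, and there are $n^{\Omega(\log n)}$ values of $t$ in $[0,1]$ no two of which have an optimal basis in common. If the entries are limited to $O(n\log n)$ bits, the same holds with $n^{\Omega(\log n/\log\log n)}$ values.*

Section 1 contains the proofs. They also give bounds for a fixed matrix, for an optimal face of fixed dimension, and for solutions which are only nearly basic.

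## 1. The results

We work with the pair of problems

$$(P)\quad \max\{c^Tx : Ax=b,\ x\ge 0\},\qquad\qquad (D)\quad \min\{b^Ty : A^Ty\ge c\},$$

where $A\in R^{m\times n}$ has rank $m$. We write $d=n-m$. A basis is identified with its set of column indices, and it is *optimal* if its primal and dual basic solutions are both feasible. Logarithms are to base 2.

An *$(R,p,D)$-algorithm* receives $A,b,c$ and optimal solutions $x,y$, and runs for at most $R$ rounds. In each round it names at most $p$ real polynomials of degree at most $D$ in the entries of the input, and learns whether each is negative, zero or positive. At the end it outputs a set of columns. The polynomials and the output may depend in an arbitrary way on $m$, $n$, the earlier signs, and a random seed.

Two examples indicate the strength of the model.

First, the rank of a matrix $X$ is determined by the signs of the coefficients of the characteristic polynomial of $XX^T$. Suppose $x$ and $y$ are vertices. One round finds the support of $x$ and the tight dual constraints. List the tight columns with the support of $x$ first. A second round finds the ranks of all prefixes of this list, and the columns at which the rank increases form an optimal basis.

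Second, suppose $c=0$ and $x$ is any feasible solution. Choose a basis, and push the nonbasic variables to zero one at a time, pivoting whenever a basic variable blocks the move. Each nonbasic variable always has either its initial value or the value zero. By Cramer's rule, each ratio test is therefore one round with $O(m^2)$ polynomials of degree $O(m)$. This tableau form of the primal phase of [7] takes $d+O(1)$ rounds.

We begin with Theorem 0.2, from which Theorem 0.1 will be derived. The parameter $t$ will encode $L$ digits in base $q$. The inequalities are attached to the nodes of a tree, and those at level $\ell$ extract the $\ell$th digit. The difficulty is that no objective function is available to force this computation: it has to take place at *every* vertex of the feasible set. We arrange that each node is approximately bounded below by an intended value, and that the intended values of its children sum to zero. An inequality of a node can be tight only when the actual sum of the children is almost zero. In that case all the children are close to their intended values.

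**The tree.** Fix integers $q\ge2$ and $L\ge1$. For an integer $e\ge0$, let $\bar e$ be the smallest even integer greater than $e$. Every node has a *level* $\ell\in\{0,\dots,L\}$, an *exponent* $e$, and a *sign* $\sigma=\pm1$. The root has level $L$, exponent 0 and sign $+1$. A node $v$ of level $\ell\ge1$ and exponent $e$ has the $2\bar e$ children $v_i^+,v_i^-$ $(1\le i\le\bar e)$, where $v_i^\pm$ has level $\ell-1$, exponent $i$ and sign $\pm1$. The nodes of level 0 are the leaves, and $N$ denotes their number.

Exponents at level $\ell$ are at most $2(L-\ell)$. Hence an internal node has between 4 and $4L$ children. A path of length $h$ from the root, with exponents $e_0=0,e_1,\dots,e_h$, is determined by $h$ signs and the $h$ nonnegative integers $e_{i-1}+2-e_i$, whose sum is at most $2h$. There are at most $2^h\binom{3h}{h}\le16^h$ such paths. Thus $N\le16^L$, and there are fewer than $16^L$ internal nodes.

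**The scales.** Put $M=64q^2$ and

$$r_L=\frac1{2^{L+11}q^2},\qquad r_{\ell-1}=r_\ell^{\,2L+2},\qquad \eta_\ell=r_\ell^{\,2L+1},\qquad \epsilon_\ell=130q^2r_\ell,\qquad H=\frac1{r_0}.$$

For every $\ell$ we have $r_\ell<1/(4q)$ and $r_\ell<\epsilon_\ell<1/16$. For $\ell\ge1$ we also have

$$4L\epsilon_{\ell-1}=520Lq^2r_\ell\,\eta_\ell\le\eta_\ell/2. \tag{1}$$

**The digits.** Let $\gamma_j=j/(2q)$ for $0\le j<q$. Given $J=(j_1,\dots,j_L)\in\{0,\dots,q-1\}^L$, define

$$u_L=0,\qquad u_{\ell-1}=\gamma_{j_\ell}+r_\ell u_\ell\quad(1\le\ell\le L),\qquad t_J=u_0 .$$

All the $u_\ell$ lie in $[0,1/2]$. Since $j_\ell=\lfloor 2qu_{\ell-1}\rfloor$, the $q^L$ numbers $t_J$ are distinct. The *intended value* of a node $v$ of level $\ell$, exponent $e$ and sign $\sigma$ is

$$F_v=\sigma u_\ell^{\,e},$$

where $0^0=1$. It depends on $J$ and satisfies $|F_v|\le1$. The intended values of the children of any node sum to zero.

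For an internal node $v$ of level $\ell$, exponent $e$ and sign $\sigma$, and for $0\le j<q$, define the polynomial

$$g_{v,j}(u)=r_\ell^{-e}\left[\sigma(u-\gamma_j)^e-M(u-\gamma_j)^{\bar e}\right].$$

It does not depend on $J$. The absolute values of its coefficients sum to at most

$$r_\ell^{-(2L-2)}(M+1)4^L\le r_\ell^{-2L}. \tag{2}$$

**Proposition 1.1.** *For every $J$ and every node $v$ of level $\ell\ge1$,*

$$F_v-Mr_\ell\le g_{v,j_\ell}(u_{\ell-1})\le F_v,\qquad\text{and}\qquad g_{v,j}(u_{\ell-1})\le F_v-2\quad\text{for } j\ne j_\ell .$$

*Proof:* For $j=j_\ell$ the value is $F_v-Mr_\ell^{\bar e-e}u_\ell^{\bar e}$, and $\bar e-e\in\{1,2\}$. For $j\neq j_\ell$, put $\delta=|u_{\ell-1}-\gamma_j|$, so that $r_\ell\le1/(4q)\le\delta\le1$. Since $\bar e$ is even and at most $e+2$,

$$g_{v,j}(u_{\ell-1})\le(\delta/r_\ell)^e(1-M\delta^2)\le-3\le F_v-2. \qquad∎$$

**The inequalities.** There is a variable $z_v$ for each leaf. For a node $v$ of level $\ell\ge1$, define an affine function $z_v$ of these variables by

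$$z_v=S_v/\eta_\ell-2,\qquad\text{where}\quad S_v=\sum_{v'\text{ a child of }v}z_{v'} .$$

Let $G_{v,j}(z)$ be the affine function obtained by expanding $g_{v,j}(u)$ and replacing each power $u^i$, $i\ge1$, by $z_{v_i^+}$. Given thresholds $\tau_v$ for the leaves, consider the system

$$(T)\qquad\begin{array}{ll} z_v\ge\tau_v & (v\text{ a leaf}),\\[2pt] z_v\ge G_{v,j}(z) & (v\text{ internal},\ 0\le j<q).\end{array}$$

We say that the thresholds *match* $J$ if $|\tau_v-F_v|\le\epsilon_0$ for every leaf $v$. A node is *tight* at $z$ if one of its own inequalities holds with equality.

**Proposition 1.2.** *Suppose the thresholds match $J$ and $z$ satisfies $(T)$. Let $v$ be a node of level $\ell$.*

*(i) We have $z_v\ge F_v-\epsilon_\ell$.*

*(ii) If $v$ is tight, then $z_v\le F_v+\epsilon_\ell$. If $v$ is internal, the only inequality of $v$ that can hold with equality is the one with $j=j_\ell$.*

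*(iii) If $v$ is internal, then some child of $v$ is not tight.*

*Proof:* We use induction on $\ell$. For leaves the claims are immediate. Let $\ell\ge1$, write $r,\eta$ for $r_\ell,\eta_\ell$, and put $\Delta=z_v-F_v$.

The errors $z_{v'}-F_{v'}$ of the children of $v$ sum to $S_v$, and by induction each is at least $-\epsilon_{\ell-1}$. Hence each has absolute value at most $|S_v|+4L\epsilon_{\ell-1}$. Moreover, $|S_v|=\eta|F_v+\Delta+2|\le\eta(3+|\Delta|)$. By (1), every child $v'$ satisfies

$$|z_{v'}-F_{v'}|\le\eta(4+|\Delta|).$$

The intended value of $v_i^+$ is $u_{\ell-1}^{\,i}$. Therefore (2) gives, for every $j$,

$$|G_{v,j}(z)-g_{v,j}(u_{\ell-1})|\le r^{-2L}\eta(4+|\Delta|)=r(4+|\Delta|). \tag{3}$$

To prove (i), use the inequality of $v$ with index $j_\ell$. By (3) and Proposition 1.1,

$$\Delta\ge-Mr-r(4+|\Delta|).$$

If $\Delta<0$, this yields $|\Delta|\le(M+4)r/(1-r)\le\epsilon_\ell$.

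To prove (ii), suppose the inequality with index $j$ holds with equality. Then

$$\Delta\le g_{v,j}(u_{\ell-1})-F_v+r(4+|\Delta|). \tag{4}$$

By Proposition 1.1, $g_{v,j}(u_{\ell-1})\le F_v$. So if $\Delta>0$, then $\Delta\le4r/(1-r)\le\epsilon_\ell$. Together with (i) this gives $|\Delta|\le\epsilon_\ell$. If $j\ne j_\ell$, then (4) gives $\Delta\le-2+5r<-\epsilon_\ell$, contrary to (i).

To prove (iii), suppose all the children are tight. By induction and (1), $S_v\le4L\epsilon_{\ell-1}\le\eta/2$. But (i) gives $S_v=\eta(z_v+2)\ge\eta(1-\epsilon_\ell)>\eta/2$. ∎

**Proposition 1.3.** *Suppose the thresholds match $J$, and let $Z$ be a set of inequalities which hold with equality at some solution of $(T)$. Then $|Z|\le N$. If $|Z|=N$, then for each $\ell=1,\dots,L$ the set $Z$ contains the inequality with index $j_\ell$ of some node of level $\ell$.*

*Proof:* By Proposition 1.2, each node contributes at most one inequality to $Z$, and each internal node has a child which contributes none. If $\kappa_v$ is the number of children of $v$, then

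$$|Z|\le1+\sum_{v\text{ internal}}(\kappa_v-1)=N .$$

In the case of equality the root contributes, and so do $\kappa_v-1\ge3$ children of each internal node $v$. Thus every level contributes. The indices are given by Proposition 1.2(ii). ∎

In contrast, a point which satisfies $(T)$ strictly can be written down without knowing $J$.

**Proposition 1.4.** *If $z_v=H$ for every leaf, then all the inequalities of the internal nodes hold strictly.*

*Proof:* We show at the same time, by induction on the level, that $z_v\ge1$ for all $v$. Let $v$ have level $\ell\ge1$. The values of its children lie in $[1,S_v]$, so (2) gives $G_{v,j}(z)\le r_\ell^{-2L}S_v$. On the other hand,

$$z_v=r_\ell^{-2L-1}S_v-2\ge4r_\ell^{-2L}S_v-2>r_\ell^{-2L}S_v\ge1. \qquad∎$$

We now pass to standard form. An additional integer $k$ lets us treat solutions with up to $k$ more positive coordinates than a basis has columns.

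**Proposition 1.5.** *For all integers $q\ge2$, $L\ge1$ and $k\ge0$ there is a family of problems $(P_t)$, $0\le t\le1$, with $c=0$,*

$$q\le n\le(k+2)(q+2L+3)16^L\qquad\text{and}\qquad d<(k+2)16^L,$$

*such that the following hold.*

*(i) For each $t$ the matrix has rank $m$, the feasible set is bounded, and there is an optimal pair $x^*>0$, $y^*=0$.*

*(ii) A set of at most $m+k$ columns contains the support of a feasible solution of $(P_{t_J})$ for at most one $J$.*

*The family can be given either of the following two forms.*

*(a) The matrix is $A_0+tA_1$, while $b$ and $x^*$ do not depend on $t$.*

*(b) The matrix does not depend on $t$, while the entries of $b$ and $x^*$ are polynomials in $t$ of degree at most $2L$.*

*All coefficients, including those of $x^*$, and all the $t_J$ are rationals with $O\big((2L+2)^L(L+\log q)+\log(k+2)\big)$ bits.*

*Proof:* Take $k+2$ disjoint copies of the tree, each with its own system $(T)$. Introduce a nonnegative variable $x_v$ for each leaf, and a nonnegative variable $x_{v,j}$ for each inequality of an internal node. Both forms contain the equations

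$$x_{v,j}=z_v-G_{v,j}(z)\qquad(v\text{ internal},\ 0\le j<q), \tag{5}$$

$$\sum_{v\text{ a leaf of any copy}}z_v=(k+2)NH. \tag{6}$$

The $z_v$ will be abbreviations for affine expressions in the nonnegative variables. Below, $e$ and $\sigma$ denote the exponent and sign of the leaf $v$.

For form (b), substitute $z_v=x_v+\sigma t^e$ at each leaf. Then $t$ occurs only on the right-hand side. Nonnegativity of the variables is the system $(T)$ with $\tau_v=\sigma t^e$, and at $t=t_J$ these thresholds match $J$.

For form (a), introduce further nonnegative variables $\xi$ and, for each leaf, $w_{v,0},\dots,w_{v,e}$. Substitute $z_v=w_{v,0}-H$, and add the equations

$$\xi=2H,\qquad w_{v,i}-\xi=t\,(w_{v,i-1}-\xi)\quad(1\le i\le e),\qquad x_v=z_v+\frac{\sigma}{H}(w_{v,e}-\xi).$$

The matrix is affine in $t$ and the right-hand side is constant. With $f=\sigma t^e$, these equations give

$$w_{v,i}=2H+t^i(z_v-H),\qquad x_v=\Big(1+\frac fH\Big)(z_v-\tau_v),\quad\text{where }\tau_v=\frac{fH}{H+f}.$$

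We have $|\tau_v-f|=f^2/(H+f)\le2r_0\le\epsilon_0$, so again the thresholds match $J$ at $t=t_J$. At a feasible solution each leaf has $z_v\ge-2$, and hence $w_{v,i}\ge H-2>0$. Thus, in both forms, the only variables that can vanish are the $x_v$ and the $x_{v,j}$, and each vanishes exactly when its inequality in $(T)$ holds with equality.

We next check (i) and the sizes. Regard one variable per leaf as independent, namely $w_{v,0}$ in form (a) and $x_v$ in form (b). Every equation other than (6) defines one further variable in terms of earlier ones, and (6) is a nontrivial equation in the independent variables. So the rows are linearly independent for every $t$, and

$$d=(k+2)N-1 .$$

There are at most $2L+2$ variables per leaf, $q$ per internal node, and possibly $\xi$. This gives the bounds on $n$. The feasible set is bounded because the leaf values are bounded below and have a fixed sum.

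Let $x^*$ be the solution with $z_v=H$ at every leaf. By Proposition 1.4 its coordinates $x^*_{v,j}$ are positive, and they do not depend on $t$. Its other coordinates are $\xi=w_{v,i}=2H$ and $x_v=H$ in form (a), and $x_v=H-\sigma t^e$ in form (b). Since $c=0$, the pair $(x^*,0)$ is optimal.

To prove (ii), let $C$ be a set of at most $m+k$ columns containing the support of a feasible solution of $(P_{t_J})$. At least $d-k=(k+2)N-(k+1)$ variables lie outside $C$. They all vanish, so they correspond to inequalities which hold with equality. By Proposition 1.3 each copy of the tree accounts for at most $N$ of them, and therefore some copy accounts for exactly $N$. By the same proposition, for each $\ell\ge1$ there is a node $v$ of level $\ell$ such that $x_{v,j_\ell}$ lies outside $C$. Suppose $C$ also contains the support of a feasible solution of $(P_{t_{J'}})$. The same variables vanish there, and Proposition 1.2(ii), applied to $J'$, gives $j'_\ell=j_\ell$ for all $\ell$.

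It remains to bound the lengths of the numbers. The $1/r_\ell$ and $1/\eta_\ell$ are integers. If $v$ has level $\ell$, the coefficient in $z_v$ of a leaf below $v$ is $1/(\eta_1\cdots\eta_\ell)=r_\ell/r_0\le H$. The coefficients of $g_{v,j}$ are at most $H$ in absolute value, and their denominators divide $(2q)^{2L}\le H$. The denominator of $t_J$ is at most $2qH$, and $16^L\le H$. So every number in question is a ratio of integers bounded by $(k+2)H^{O(1)}$, and

$$\log H=(2L+2)^L(L+11+2\log q). \qquad∎$$

*Proof of Theorem 0.2:* Use form (a) with $k=0$. By (ii), no two of the $q^L$ values $t_J$ have a feasible basis in common.

Take first $q=16^L$. Then $16^L\le n\le4\cdot256^L$, and

$$q^L=2^{4L^2}\ge2^{(\log n-2)^2/16}.$$

In this case the entries have $n^{O(\log\log n)}$ bits.

Take next $q=(2L+2)^L$. Then $\log q$ and $\log n$ are both $\Theta(L\log L)$, so $q^L=n^{\Omega(\log n/\log\log n)}$. Since $q\le n$, the entries have $O(n\log n)$ bits. ∎

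The choice $c=0$ is only a convenience. If we add two nonnegative variables with the equation $\alpha+\beta=1$ and maximize $\alpha$, the same polytope becomes a proper optimal face.

We turn to the number of rounds.

**Proposition 1.6.** *Consider a family of form (a). Suppose that, for every $J$, an $(R,p,D)$-algorithm which is given $(P_{t_J})$ and the pair $(x^*,0)$ outputs, with probability at least $1/2$, a set of at most $m+k$ columns containing the support of an optimal solution. Then*

$$R\ge\frac{L\log q-1}{\log(2pD+1)} .$$

*For a family of form (b) the same holds with $2LD$ in place of $D$.*

*Proof:* Fix the random seed. In form (a), every tested polynomial restricts to a polynomial in $t$ of degree at most $D$.

We claim that after $i$ rounds $[0,1]$ is partitioned into at most $(2pD+1)^i$ intervals, possibly single points, on each of which all the signs learned so far are constant. Indeed, on one such interval the next round tests a fixed list of polynomials. Those that do not vanish identically in $t$ have at most $pD$ roots in total, and these roots split the interval into at most $2pD+1$ parts.

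Hence the algorithm has at most $(2pD+1)^R$ different outputs on the family. By Proposition 1.5(ii), each output is correct for at most one $J$. Averaging over the seed gives $(2pD+1)^R\ge q^L/2$. In form (b) the restrictions have degree at most $2LD$, and the argument is the same. ∎

*Proof of Theorem 0.1:* Apply Proposition 1.6 with $k=0$ and $pD=n^{O(1)}$ to the two families in the proof of Theorem 0.2. The denominator is $O(\log n)$. The numerator is $\Omega(\log^2n)$ for the first family and $\Omega(\log^2n/\log\log n)$ for the second. ∎

By form (b), Theorem 0.1 remains true when the matrix is known in advance and may be preprocessed without limit. We note four further consequences of the construction.

*Nearly basic solutions.* In our examples the optimal face has dimension $d$. Take any $q\ge(k+2)16^L$. Then $n\le2q^2$ and $L\ge\frac14\log(d/(k+2))$. With $pD=n^{O(1)}$, Proposition 1.6 shows that

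$$\Omega\Big(\log\frac d{k+2}\Big)$$

rounds are needed on these instances to reduce the support from $m+d$ columns to $m+k$.

*Iterated linear algebra.* An algorithm may use the numerical output of one stage as data for the next, as in a sequence of Newton steps. The degree can then be multiplied by a polynomial factor at each stage. If degree $D^i$ is allowed in round $i$, the proof of Proposition 1.6 bounds the number of outputs by $\prod_{i\le R}(2pD^i+1)\le(3pD)^{R^2}$. With $pD=n^{O(1)}$, the family with $q=16^L$ still requires $\Omega(\sqrt{\log n})$ rounds.

*Fixed dimension.* Fix $L$, put $k=0$, and let $q$ grow. The optimal face has a fixed dimension $d<2\cdot16^L$, and $\Omega(n^L)$ bases are needed, where the implied constant depends on $L$.

For $L\ge2$ this behavior cannot be obtained from a fixed matrix and an *affine* right-hand side $b(t)$ with $c=0$ and nonempty bounded feasible sets. In that case consider the polytope $\{(x,t): Ax=b(t),\ x\ge0,\ 0\le t\le1\}$. For fixed $d$ its diameter is $O(n)$ by Larman's theorem [6]. Along a shortest path from $t=0$ to $t=1$, each edge on which $t$ varies has a linearly independent support. Extending these supports gives $O(n)$ bases which cover $[0,1]$. In particular, our examples do not depend on polytopes of large diameter, or on the disproof of the polynomial Hirsch conjecture reported in [16].

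*Moving points.* In form (a) with $k=0$, let $a_j(t)$ be the columns of the matrix. The $n+1$ points $-b,\ x_1^*a_1(t),\dots,x_n^*a_n(t)$ of $R^m$ move with constant velocities, and their centroid stays at the origin. By Carathéodory's theorem, at each moment the origin lies in the convex hull of some $m+1$ of them. Since the feasible sets are bounded, any such convex combination gives positive weight to $-b$, and so yields a feasible solution of $(P_t)$ with at most $m$ positive coordinates. For $q=16^L$, keeping the centroid covered therefore takes $n^{\Omega(\log n)}$ different sets of $m+1$ points.

## 2. Conclusion

Knowing both optimal solutions does not reduce the search for an optimal basis to a fixed number of stages of linear algebra. Two rounds suffice once the two solutions are vertices, so the obstruction lies in moving from the interior of the optimal face to one of its vertices. Megiddo observed that the work of his algorithm grows with the degeneracy of the problem. Our examples show that, in the worst case, the number of rounds of every algorithm in the model grows at least logarithmically with the dimension of the optimal face. For post-optimality analysis, they show that a list of optimal bases can be superpolynomially longer than the single pair of solutions which certifies optimality on the same interval.

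We have not proved a matching upper bound for general problems. A larger lower bound would need a different example, since in ours the digits of $t_J$ can be read one per round. We also do not know whether the factor $\log\log n$ can be removed for data of polynomial length. Finally, the construction uses very small slacks, and we make no claim about procedures which accept a basis that is feasible only within a tolerance.
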